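\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tq}{\tilde{q}}
\newcommand{\baralpha}{\bar{\alpha}}
\newcommand{\DRO}{\mathrm{DRO}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Shorter Proof that Distributionally Robust Diffusion Training\\
Is Perturbed Noise Prediction}
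\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion Probabilistic Models (DPMs) are trained on noised data but are run on their own outputs. \citet{wang2025} address this mismatch by Distributionally Robust Optimization (DRO), and their main theorem identifies the DRO problem with noise prediction under an input perturbation. We give a short proof of this theorem. Expanding one square and applying a quantile coupling replaces the lemma on which the original proof rests. Mixing two distributions then accounts for an entropy term that the original proof omits. The printed statement needs interpretation, and we show that its unrestricted reading is false. We prove it under the Gaussian posterior condition imposed in the original proof, with the usual time weights and a separate treatment of the final denoising step.
\end{abstract}

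\section{Introduction}\label{sec:intro}
Diffusion Probabilistic Models (DPMs) \citep{sohl2015,ho2020} generate data by undoing a Gaussian noising process one step at a time. Each step is trained on inputs from the noising process. At inference it receives the output of the preceding step, so errors can accumulate \citep{ning2023,li2024}.

To control this distribution mismatch, \citet{wang2025} train each step against the worst input distribution in a Kullback--Leibler (KL) ball. Their main result (their Theorem~1) says that this Distributionally Robust Optimization (DRO) problem is equivalent to noise prediction with a perturbed input and a correspondingly shifted target. Their proof, the only one we know of, passes through a second DRO problem, which has a different prediction target, a different ball and a different radius.

We show that the second problem is unnecessary. The mean of the forward posterior and the mean of the learned transition are the same affine function, evaluated at the actual noise and at the predicted noise respectively. This holds pointwise, so it survives any change in the distribution of the input. Subtracting the two means gives the perturbed loss, shifted target included. Our contributions are the following.
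\begin{itemize}
\item We prove the equivalence for each admissible distribution, and in particular for a worst-case one, in two elementary steps.
\item For continuous networks of at most linear growth, a third step shows that the DRO objective itself is a perturbed noise prediction loss plus a constant. This step does not assume that a worst-case distribution exists.
\item We show by counterexamples that the printed statement fails without the conventions under which we read it. The main proof does not depend on these examples.
\end{itemize}

\section{Related Work}
\paragraph{Distribution Mismatch in DPM.}
\citet{ning2023} add Gaussian perturbations to the training inputs, and \citet{li2024} analyze how errors propagate along the reverse chain. The closest work is \citet{wang2025}, to whom the DRO objective, the perturbed loss, the theorem and the idea of keeping the Gaussian posterior are due. More recently, \citet{briglia2026} formulate adversarial training of DPMs through equivariance, and \citet{luo2026} obtain minimax rates for score estimation under Wasserstein shifts of the data. Their objectives differ from the one considered here.

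\paragraph{Denoising Losses and DRO.}
Our first step is the calculation of \citet{ho2020}, carried out for an arbitrary coupling of clean and noisy data. A version of it is the orthogonal decomposition inside Lemma~1 of \citet{wang2025}. Similar identities underlie bridge matching \citep{shi2023,noble2026}, and \citet{reeves2025} give one with an explicit information term. Representing an adversarial distribution by a map is familiar from Wasserstein DRO \citep{sinha2018,xu2023}, and the map in our second step is that of \citet{rosenblatt1952} and \citet{knothe1957}. What we add is the observation that these two tools suffice, the mixing step, and the analysis of which readings of the theorem are true.

\section{Preliminary}\label{sec:prelim}
\paragraph{Diffusion Probabilistic Models.}
Let the data $\bx_0\sim q$ in $\bbR^d$ have a finite second moment. Fix $\alpha_1,\dots,\alpha_T\in(0,1)$, and put $\beta_t=1-\alpha_t$ and $\baralpha_t=\alpha_1\cdots\alpha_t$, with $\baralpha_0=1$. The forward chain has transitions $q(\bx_t\mid\bx_{t-1})=\cN(\sqrt{\alpha_t}\bx_{t-1},\beta_t\bI)$. Define
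\begin{equation}\label{eq:m}
\be_t=\frac{\bx_t-\sqrt{\baralpha_t}\bx_0}{\sqrt{1-\baralpha_t}},
\qquad
m_t(\bx,\be)=\frac{1}{\sqrt{\alpha_t}}\left(\bx-\frac{\beta_t}{\sqrt{1-\baralpha_t}}\,\be\right).
\end{equation}
The forward posterior and the transition defined by a measurable network $\beps_{\btheta}$ are \citep{ho2020}
\begin{equation}\label{eq:kernels}
\begin{aligned}
q(\bx_{t-1}\mid\bx_0,\bx_t)&=\cN\big(m_t(\bx_t,\be_t),\,v_t\bI\big),\\
p_{\btheta}(\bx_{t-1}\mid\bx_t)&=\cN\big(m_t(\bx_t,\beps_{\btheta}(\bx_t,t)),\,\beta_t\bI\big).
\end{aligned}
\end{equation}
Here $m_t(\bx_t,\be_t)=a_t\bx_0+b_t\bx_t$, and
\[
a_t=\frac{\sqrt{\baralpha_{t-1}}\beta_t}{1-\baralpha_t},\qquad
b_t=\frac{\sqrt{\alpha_t}(1-\baralpha_{t-1})}{1-\baralpha_t},\qquad
v_t=\frac{\beta_t(1-\baralpha_{t-1})}{1-\baralpha_t}
\]
are positive for $t\ge2$. We call a network \emph{regular} if each $\beps_{\btheta}(\cdot,t)$ is continuous and grows at most linearly. This covers networks that are Lipschitz, or bounded and continuous. No uniformity in $\btheta$ is required.

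\paragraph{Entropy and Weak Convergence.}
We write $h$ for differential entropy. It is translation invariant, does not increase under conditioning, and is less than $+\infty$ for a distribution with a finite second moment \citep{cover2006}. The KL divergence is jointly convex and weakly lower semicontinuous \citep[Lemma~1.4.3]{dupuis1997}. Finally, consider a weakly closed family of distributions on a Euclidean space under which the squared norm is uniformly integrable. By Prokhorov's theorem it is compact, and the expectation of any continuous function of at most quadratic growth is continuous on it \citep[Sections~3 and~5]{billingsley1999}.

\section{From Distributional Robustness to Perturbed Noise Prediction}\label{sec:main}
In this section, we first specify the two problems. We then state their equivalence and compare our proof with the original one. Finally, we examine whether the statement can be strengthened.

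\subsection{What Has to Be Proved?}\label{sec:setting}
We index the transition from $\bx_t$ to $\bx_{t-1}$ by $t$. For a joint distribution $\tq$ of $(\bx_0,\bx_{t-1},\bx_t)$, let
\[
L_t^{\tq}(\btheta)=\mE_{\tq(\bx_t)}\big[D_{KL}\big(\tq(\bx_{t-1}\mid\bx_t)\parallel p_{\btheta}(\bx_{t-1}\mid\bx_t)\big)\big].
\]
Given $\eta_0>0$, the class $\cQ_t$ of \emph{admissible} distributions is defined by
\begin{align}
&D_{KL}(q(\bx_t)\parallel\tq(\bx_t))\le\eta_0, && \tq(\bx_{t-1})=q(\bx_{t-1}),\label{eq:constraints}\\
&\tq(\bx_{t-1}\mid\bx_0,\bx_t)=q(\bx_{t-1}\mid\bx_0,\bx_t), && \tq(\bx_0)=q(\bx_0).\label{eq:posterior}
\end{align}
The constraints \eqref{eq:constraints} are those of problem~(12) in \citet{wang2025}. The conditions \eqref{eq:posterior} are imposed at the start of their proof (their Appendix~A.2.1). Note that $q\in\cQ_t$. The DRO problem is
\begin{equation}\label{eq:dro}
\min_{\btheta}\sum_{t=2}^T L_t^{\DRO}(\btheta),
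\qquad L_t^{\DRO}(\btheta)=\sup_{\tq\in\cQ_t}L_t^{\tq}(\btheta).
\end{equation}
The term $t=1$ would be $+\infty$ for every model (Proposition~\ref{pro:sharp}), so we treat that step separately in Remark~\ref{rem:last}.

Next, let $\beps_t\sim\cN(0,\bI)$ be independent of $\bx_0$. For a measurable perturbation $\bdelta=\bdelta(\bx_0,\beps_t)$, put
\begin{equation}\label{eq:loss}
\ell_t(\btheta,\bdelta)=\mE\left\|\beps_{\btheta}\big(\sqrt{\baralpha_t}\bx_0+\sqrt{1-\baralpha_t}\beps_t+\bdelta,\,t\big)-\beps_t-\frac{\bdelta}{\sqrt{1-\baralpha_t}}\right\|^2.
\end{equation}
This is the summand of their problem~(13). The perturbed noise prediction problem is
\begin{equation}\label{eq:pnp}
\min_{\btheta}\sum_{t=2}^T w_t\,\ell_t(\btheta,\bdelta_t),
\qquad w_t=\frac{\beta_t}{2\alpha_t(1-\baralpha_t)}.
\end{equation}
The $w_t$ are the usual weights of the evidence lower bound, which \citet{wang2025} suppress, as is customary.

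Their proof also asks that $\tq(\bx_{0:t-1})=q(\bx_{0:t-1})$. We do not require this, for the following reason.

\begin{proposition}\label{pro:class}
Let $t\ge2$. The only $\tq\in\cQ_t$ with $\tq(\bx_0,\bx_{t-1})=q(\bx_0,\bx_{t-1})$ is $q$ itself. In contrast, $\cQ_t$ contains a distribution with $\tq(\bx_t)\ne q(\bx_t)$ whenever the data distribution is not a point mass.
\end{proposition}
See Appendix~\ref{app:class} for the proof. The additional requirement thus leaves the adversary no choice, whereas our larger class allows the input distribution to change. The theorem below covers both classes.

\subsection{The Equivalence}\label{sec:equivalence}
\begin{theorem}\label{thm:main}
Let $2\le t\le T$.
\begin{enumerate}
\item[(i)] For each $\tq\in\cQ_t$ there are a perturbation $\bdelta^{\tq}(\bx_0,\beps_t)$ and a real number $c_t(\tq)$, neither depending on $\btheta$, such that
\begin{equation}\label{eq:identity}
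L_t^{\tq}(\btheta)=w_t\,\ell_t(\btheta,\bdelta^{\tq})+c_t(\tq)\qquad\text{for all }\btheta.
\end{equation}
\item[(ii)] The constant $C_t=\sup_{\tq\in\cQ_t}c_t(\tq)$ is finite. For each regular network $\beps_{\btheta}$ there is $\tq\in\cQ_t$ such that $\bdelta_t=\bdelta^{\tq}$ satisfies
\begin{equation}\label{eq:equivalence}
L_t^{\DRO}(\btheta)=w_t\,\ell_t(\btheta,\bdelta_t)+C_t.
\end{equation}
\end{enumerate}
Hence, over any class of regular networks and with $\bdelta_t$ chosen in this way for each $\btheta$, the objectives of \eqref{eq:dro} and \eqref{eq:pnp} differ by a constant and have the same minimizers. The same holds if $\cQ_t$ is replaced by any nonempty, convex, weakly closed subset.
\end{theorem}
The complete proof is in Appendix~\ref{app:main}. Part~(i) comes from subtracting the two means in \eqref{eq:kernels} and writing a sample of $\tq(\bx_t\mid\bx_0)$ as a function of $(\bx_0,\beps_t)$. Part~(ii) holds because $L_t^{\DRO}(\btheta)-C_t$ lies between the least and the greatest value of $w_t\ell_t(\btheta,\bdelta^{\tq})$, and mixtures attain every value in between.

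If the time steps have separate parameters, then \eqref{eq:pnp} splits over $t$ and the weights can be deleted without changing the minimizers. Under the additional requirement of \citet{wang2025}, the class is $\{q\}$. In that case \eqref{eq:equivalence} is just \eqref{eq:identity} with $\bdelta_t=0$, and regularity is not needed.

\paragraph{Comparison with the Original Proof.}
\citet{wang2025} first characterize the optimal reverse mean, using a lemma of \citet{bao2022}. They then bound the squared error below by a conditional variance, decompose it, and pass to prediction of $\bx_0$. Next they use the chain rule to exchange the KL ball for a ball of conditional distributions with another radius. Finally, they assume that a maximizer exists and read off $\bdelta_t$ from it. Part~(i), applied to a maximizer, replaces this whole argument. It needs no optimal predictor, no change of target and no change of ball. Its proof does not use \eqref{eq:constraints}, so it applies equally to their conditional ball.

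Part~(ii) addresses a point that their argument passes over. Inside the supremum, they replace the KL divergence by the cross-entropy. The difference is an entropy that depends on $\tq$, and so, through the maximizer, on $\btheta$. In \eqref{eq:equivalence} the constant is independent of $\btheta$. Like their maximizer, the distribution in part~(ii) depends on $\btheta$. It is admissible, but need not be a worst-case one.

\begin{remark}\label{rem:last}
At $t=1$ one may use the reconstruction loss in place of the KL term, as \citet{ho2020} do. Equations \eqref{eq:cross} and \eqref{eq:coupling} of the proof remain valid with $b_1=v_1=0$, and give
\[
\sup_{\tq\in\cQ_1}\mE_{\tq}[-\log p_{\btheta}(\bx_0\mid\bx_1)]
=w_1\sup_{\tq\in\cQ_1}\ell_1(\btheta,\bdelta^{\tq})+\frac d2\log(2\pi\beta_1).
\]
A maximizer then supplies $\bdelta_1$. For this step alone, we retain the assumption of \citet{wang2025} that a maximizer exists.
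\end{remark}

\subsection{Can the Statement Be Strengthened?}\label{sec:sharp}
The printed theorem mentions neither \eqref{eq:posterior}, nor the weights, nor the dependence of $\bdelta_t$ on $\btheta$. The next proposition shows that no proof can remove any of the three in general.

\begin{proposition}\label{pro:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] Under \eqref{eq:constraints} alone, $\sup_{\tq}L_t^{\tq}(\btheta)=+\infty$ for all $t$ and $\btheta$. For $t=1$ this holds even under \eqref{eq:posterior}. Yet there is a class of regular networks for which \eqref{eq:pnp}, with or without weights, is finite and has a unique minimizer, whatever the perturbations.
\item[(b)] If $w_2,\dots,w_T$ are not all equal, there is a class of regular networks for which \eqref{eq:dro} and the unweighted form of \eqref{eq:pnp} have different minimizers, whatever the perturbations.
\item[(c)] There are a data distribution, a radius $\eta_0$ and a class of three regular networks for which the unique minimizer of \eqref{eq:dro} does not minimize \eqref{eq:pnp} for any perturbation independent of $\btheta$.
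\end{enumerate}
\end{proposition}
The examples are in Appendix~\ref{app:sharp}. The obstruction in (c) disappears when the networks form a convex set of functions, as in the nonparametric setting.

\begin{proposition}\label{pro:convex}
Suppose that the networks are regular and form a convex set of functions, and that \eqref{eq:dro} has a minimizer. Then there are $\tq_t\in\cQ_t$, independent of $\btheta$, such that \eqref{eq:pnp} with $\bdelta_t=\bdelta^{\tq_t}$ has the same minimizers as \eqref{eq:dro}.
\end{proposition}
This follows from \eqref{eq:identity} and a minimax theorem; see Appendix~\ref{app:convex}.

\section{Conclusion}
In this paper, we derived the equivalence between DRO and perturbed noise prediction from the fact that two Gaussian kernels share one formula for their means. A quantile coupling constructs the perturbation, and a mixture absorbs the entropy term. The result holds under the posterior condition used by \citet{wang2025} and is false without it. We make no claim about their subsequent passage to norm-bounded adversarial training, or about their separate results on consistency models.

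\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
\emph{Step 1: expand a square.} By \eqref{eq:posterior}, under any $\tq\in\cQ_t$,
\begin{equation}\label{eq:bridge}
\bx_{t-1}=m_t(\bx_t,\be_t)+\sqrt{v_t}\,\bz=a_t\bx_0+b_t\bx_t+\sqrt{v_t}\,\bz,
\end{equation}
with $\bz\sim\cN(0,\bI)$ independent of $(\bx_0,\bx_t)$. Subtracting the mean of $p_{\btheta}(\bx_{t-1}\mid\bx_t)$ leaves $\sqrt{2\beta_tw_t}\,(\beps_{\btheta}(\bx_t,t)-\be_t)+\sqrt{v_t}\,\bz$. Squaring, and averaging first over $\bz$, gives
\begin{equation}\label{eq:cross}
\mE_{\tq}[-\log p_{\btheta}(\bx_{t-1}\mid\bx_t)]
=\underbrace{w_t\,\mE_{\tq}\|\beps_{\btheta}(\bx_t,t)-\be_t\|^2}_{g_t(\btheta,\tq)}
+\underbrace{\frac{d\,v_t}{2\beta_t}+\frac d2\log(2\pi\beta_t)}_{\kappa_t}.
\end{equation}
Thus $L_t^{\tq}(\btheta)=g_t(\btheta,\tq)+c_t(\tq)$, where $c_t(\tq)=\kappa_t-h_{\tq}(\bx_{t-1}\mid\bx_t)$. The function $c_t$ is bounded on $\cQ_t$, because \eqref{eq:bridge} gives
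\begin{equation}\label{eq:entropy}
-\infty<h(\sqrt{v_t}\,\bz)\le h_{\tq}(\bx_{t-1}\mid\bx_t)\le h(a_t\bx_0+\sqrt{v_t}\,\bz)<\infty,
\end{equation}
and the outer entropies do not depend on $\tq$.

\medskip\noindent
\emph{Step 2: couple by quantiles.} Let $\Phi$ be the standard normal distribution function. Let $F_i$ be the conditional distribution function, under $\tq$, of the $i$th coordinate of $\bx_t$ given $\bx_0$ and the earlier coordinates. Its generalized inverse is jointly measurable, since $F_i^{-1}(u\mid\cdot)\le y$ exactly when $u\le F_i(y\mid\cdot)$. For $i=1,\dots,d$ in turn, define $y_i=F_i^{-1}(\Phi(\epsilon_{t,i})\mid\bx_0,y_1,\dots,y_{i-1})$, and set
\[
\bdelta^{\tq}=\by-\sqrt{\baralpha_t}\bx_0-\sqrt{1-\baralpha_t}\beps_t.
\]
The $\Phi(\epsilon_{t,i})$ are independent uniform variables, so $(\bx_0,\by)\sim\tq(\bx_0,\bx_t)$. At $\bx_t=\by$, definition \eqref{eq:m} reads $\be_t=\beps_t+\bdelta^{\tq}/\sqrt{1-\baralpha_t}$. Therefore
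\begin{equation}\label{eq:coupling}
g_t(\btheta,\tq)=w_t\,\ell_t(\btheta,\bdelta^{\tq}),
\end{equation}
which proves (i).

\medskip\noindent
\emph{Step 3: mix two distributions.} By \eqref{eq:bridge}, we may identify $\tq$ with its $(\bx_0,\bx_t)$-marginal. The two marginal constraints and the KL constraint are preserved by mixtures and weak limits, so $\cQ_t$ is convex and closed. Moreover, $\bx_t=(\bx_{t-1}-a_t\bx_0-\sqrt{v_t}\bz)/b_t$ is a linear combination of three square-integrable variables whose distributions do not depend on $\tq$. Hence $\|\bx_0\|^2+\|\bx_t\|^2$ is uniformly integrable over $\cQ_t$. It follows that $\cQ_t$ is compact and that, for a regular network, $g=g_t(\btheta,\cdot)$ is continuous on it.

Let $\tq^-$ minimize $g$ and $\tq^+$ maximize it. Since $C_t=\sup c_t$,
\[
g(\tq^-)+C_t\;\le\;\sup_{\tq\in\cQ_t}\big[g(\tq)+c_t(\tq)\big]\;\le\;g(\tq^+)+C_t.
\]
The middle term is $L_t^{\DRO}(\btheta)$. As $g$ is affine, some mixture $\tq$ of $\tq^-$ and $\tq^+$ has $g(\tq)+C_t=L_t^{\DRO}(\btheta)$. Together with \eqref{eq:coupling}, this proves (ii). The argument applies unchanged to any nonempty closed convex subset of $\cQ_t$.
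\end{proof}

\section{Proofs in Sections \ref{sec:setting} and \ref{sec:sharp}}
We use the following observation twice. If a mixture $\tq$ gives weight $e^{-\eta_0}$ to $q$, then $\tq(\bx_t)\ge e^{-\eta_0}q(\bx_t)$ as measures, so $\tq$ satisfies the KL constraint in \eqref{eq:constraints}.

\subsection{Proof of Proposition \ref{pro:class}}\label{app:class}
\begin{proof}
Write $\bu=a_t\bx_0+b_t\bx_t$. By \eqref{eq:bridge}, the characteristic function of $(\bx_0,\bx_{t-1})$ is that of $(\bx_0,\bu)$ times a fixed Gaussian factor that never vanishes. So the distribution of the first pair determines that of the second. Since $b_t>0$, it determines $\tq(\bx_0,\bx_t)$, and hence $\tq$. This proves the first claim.

For the second, sample $(\bx_0,\bx_t)$ from $q$, take an independent copy $\bu'$ of $\bu$, and put $\bx_t'=(\bu'-a_t\bx_0)/b_t$. The distribution of $(\bx_0,\bx_t')$, completed by \eqref{eq:bridge}, satisfies both marginal constraints. Mixing it with $q$, with weight $e^{-\eta_0}$ on $q$, gives a member of $\cQ_t$. Its $\bx_t$-marginal differs from $q(\bx_t)$ because
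\[
b_t^2\big(\mE\|\bx_t'\|^2-\mE\|\bx_t\|^2\big)
=2a_t\big(a_t+b_t\sqrt{\baralpha_t}\big)\,\mE\|\bx_0-\mE\bx_0\|^2>0.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{pro:sharp}}\label{app:sharp}
\begin{proof}
All our examples have the form $\beps_{\btheta}(\bx,t)=(\bx-\sqrt{\baralpha_t}f_{\btheta}(\bx,t))/\sqrt{1-\baralpha_t}$ with $f_{\btheta}$ bounded and continuous, so they are regular. If $\by$ denotes the perturbed input in \eqref{eq:loss}, then
\begin{equation}\label{eq:denoiser}
\ell_t(\btheta,\bdelta)=r_t\,\mE\|f_{\btheta}(\by,t)-\bx_0\|^2,\qquad r_t=\frac{\baralpha_t}{1-\baralpha_t}.
\end{equation}

(a) Mix $q$, with weight $e^{-\eta_0}$, with the distribution obtained from $q$ by resetting $\bx_t$ to $\bx_{t-1}$. The mixture $\tq$ satisfies \eqref{eq:constraints}, and also \eqref{eq:posterior} when $t=1$. The set $\{\bx_t=\bx_{t-1}\}$ has positive mass under $\tq$ and no mass under $\tq(\bx_t)p_{\btheta}(\bx_{t-1}\mid\bx_t)$. Hence $L_t^{\tq}(\btheta)=+\infty$ for every $\btheta$. On the other hand, for $f_{\btheta}\equiv\btheta\in\bbR^d$, the loss \eqref{eq:denoiser} is finite, does not depend on $\bdelta$, and is minimized only at $\btheta=\mE\bx_0$.

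(b) Take $f_{\btheta}(\cdot,t)\equiv\btheta-\bk_t$ for fixed vectors $\bk_t$. Again \eqref{eq:denoiser} does not depend on $\bdelta$. By Theorem~\ref{thm:main}, the unique minimizers of the two problems are
\[
\mE\bx_0+\frac{\sum_tw_tr_t\bk_t}{\sum_tw_tr_t}
\qquad\text{and}\qquad
\mE\bx_0+\frac{\sum_tr_t\bk_t}{\sum_tr_t}.
\]
These differ for suitable $\bk_t$ unless all $w_t$ are equal.

(c) Take $d=1$, $T=2$, and $x_0=\pm R$ with equal probabilities. The three models are $f_{\pm}(x)=\pm R\tanh x$ and $f_0\equiv\sqrt2R$. For any fixed perturbation, the loss \eqref{eq:denoiser} of $f_0$ is $3r_2R^2$, while the losses of $f_+$ and $f_-$ average to at most $2r_2R^2$. So $f_0$ never minimizes \eqref{eq:pnp}.

For $(x_0,x_2)\sim q$, let $q'$ be the distribution of $(x_0,\,-x_2-2a_2x_0/b_2)$, completed by \eqref{eq:bridge}. This change negates $a_2x_0+b_2x_2$, whose distribution is symmetric, so $q'$ satisfies both marginal constraints. Also $D_{KL}(q(x_2)\parallel q'(x_2))<\infty$, since both are finite Gaussian mixtures with a common variance. Take this value as $\eta_0$, so that $q'\in\cQ_2$.

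As $R\to\infty$, the variable $(x_0/R)\tanh x_2$ tends in probability to $1$ under $q$ and to $-1$ under $q'$. So $f_-$ under $q$, and $f_+$ under $q'$, have mean squared error $(4-o(1))R^2$. The outer entropies in \eqref{eq:entropy} differ by the mutual information between $x_0$ and $a_2x_0+\sqrt{v_2}z$, which is at most $\log2$. Thus $c_2\ge C_2-\log2$ on $\cQ_2$, and \eqref{eq:identity} yields
\[
L_2^{\DRO}(f_\pm)\ge(4-o(1))\,w_2r_2R^2+C_2-\log2,
\qquad
L_2^{\DRO}(f_0)=3w_2r_2R^2+C_2.
\]
For large $R$, the unique minimizer of \eqref{eq:dro} is therefore $f_0$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:convex}}\label{app:convex}
We use the following case of the minimax theorem of \citet{fan1953}. Let $\mathcal F$ be a convex set, and let $K$ be a compact convex subset of a Hausdorff topological vector space. If $G:\mathcal F\times K\to\bbR$ is convex in its first argument, and affine and continuous in its second, then $\inf_{\mathcal F}\max_KG=\max_K\inf_{\mathcal F}G$.

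\begin{proof}
Let $K$ be the closed convex hull of the points $(\tq_2,\dots,\tq_T,\sum_tc_t(\tq_t))$ with $\tq_t\in\cQ_t$. By Steps 1 and 3 of Appendix~\ref{app:main}, it is a compact subset of $\prod_t\cQ_t\times\bbR$. For $k=(\tq_2,\dots,\tq_T,c)\in K$, put $G(\btheta,k)=\sum_tg_t(\btheta,\tq_t)+c$. This is convex in the function $\beps_{\btheta}$, and affine and continuous in $k$. In particular, $\max_KG(\btheta,\cdot)=\sum_tL_t^{\DRO}(\btheta)$.

The minimax theorem gives $k^*=(\tq_2^*,\dots,\tq_T^*,c^*)\in K$ such that every minimizer $\btheta^*$ of \eqref{eq:dro} satisfies
\[
G(\btheta^*,k^*)\le\sum_tL_t^{\DRO}(\btheta^*)=\inf_{\btheta}G(\btheta,k^*).
\]
By \eqref{eq:coupling}, $\btheta^*$ minimizes \eqref{eq:pnp} with $\bdelta_t=\bdelta^{\tq_t^*}$.

Conversely, let $\btheta$ be any minimizer of that problem. Strict convexity of the square gives $\beps_{\btheta}(\cdot,t)=\beps_{\btheta^*}(\cdot,t)$ almost everywhere under $\tq_t^*(\bx_t)$, for each $t\ge2$. The KL constraint implies $q(\bx_t)\ll\tq_t^*(\bx_t)$, and $q(\bx_t)$ has a positive density. By continuity the two functions agree everywhere, so $\btheta$ also minimizes \eqref{eq:dro}.
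\end{proof}

\end{document}
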